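# Three Scaling Regimes of Data Poisoning: A Uniform Law for Dense and Sparse Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Halder, Dey and Pehlevan studied poisoned, truncated regression in which each example touches one coordinate and the covariates have tail index $q$. At poison rate $\epsilon$, their optimized excess risk scales as $\epsilon^{q/(q+2)}$ when the aspect ratio $\phi$ is fixed, and as $\epsilon^{2-2/q}$ when $\phi\to0$ first. We replace these two iterated limits by one finite-sample law, uniform in the poison rate, aspect ratio and truncation level. It covers their model, dense designs with arbitrary covariance, and sparse multi-coordinate designs. The law reveals a third regime that neither iterated limit detects, with exponent $\max(0,1-2/q)$. For $1<q<2$ this regime is a plateau, and it ends in a jump of the optimal truncation level. We find the exact leading constants of all three regimes as $\phi\to0$ and the exact location of the jump. We also prove a deterministic equivalent for dense covariances at every $\phi\in(0,1)$.

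## 1 Introduction

Corrupting a fraction $\epsilon$ of a language model's pre-training data raises its loss on clean data. Halder, Dey and Pehlevan [1] observed that the increase follows a power of $\epsilon$ with a non-integer exponent, and they proposed a solvable model of the effect. It is least squares with truncated moments, in $P$ dimensions with $D$ examples, where each example is a heavy-tailed multiple of a basis vector.

Write $\phi=P/D$, and let $\Delta_*$ be the excess risk at the best truncation level. The main theorem of [1] states that, as $\epsilon\to0$,

$$
\Delta_*\asymp\epsilon^{q/(q+2)}\quad(\phi\text{ fixed}),\qquad\qquad \Delta_*\asymp\epsilon^{2-2/q}\quad(\phi\to0\text{ first}).\tag{1}
$$

This leaves two questions. The theorem does not say what happens when $\epsilon$ and $\phi$ are small together. Its proof also needs a diagonal sample covariance, and [1] names dense covariances and multi-coordinate examples as its main open theoretical directions. We address both questions.

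**Technical contributions:**

1. **A uniform law.** Result 1 determines the excess risk up to constant factors at finite $(P,D)$, for every truncation level and every small $\epsilon$. It gives the exact leading term when $\epsilon,\phi\to0$ and the truncation level diverges, at arbitrary relative rates.
2. **Universality.** The same law holds for dense designs with any covariance, for overlapping sparse examples, and for block designs that include the model of [1].
3. **A third regime and a jump.** The ample-data law stops at $\epsilon\asymp\phi$, but the high-dimensional law starts only at $\epsilon\asymp\phi^\sigma$, for an explicit $\sigma>1$. Result 2 solves the range in between.
4. **A dense deterministic equivalent.** Result 3 gives the limiting risk at fixed $\phi<1$ for every poison rate and truncation level.

## 2 Related Work

**Scaling laws for poisoning.** The estimator, the label-shift attack and the exponents (1) come from [1]. That paper also shows a numerical crossover between its two exponents and suggests that the ample-data law requires $\epsilon\gtrsim\phi$. Result 2 proves this threshold in the regression model. Flynn and Granziol [2] apply random matrix theory to a different poisoning model with Gaussian covariates.

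**Heavy tails in high-dimensional regression.** Truncating the statistics that enter the normal equations is a standard device [3]. El Karoui [4] analyzes M-estimators with elliptical covariates at fixed aspect ratio. Adomaityte et al. [5] treat heavy-tailed elliptical covariates by the replica method and observe a jump in the optimal Huber parameter. Result 3 belongs to this family of fixed-parameter formulas. Such formulas do not by themselves control the joint limits in Results 1 and 2.

**Leverage and resolvent methods.** Leave-one-out analysis of regression is developed in [4, 6], and Mourtada [7] expresses least-squares risk through leverage scores. The fixed-point equation in Result 3 is that of Marchenko and Pastur [8], under a quadratic-form condition of the kind used by Bai and Zhou [9]. Our main technical step is a leave-two-out estimate whose *relative* error is small uniformly in the dimension, aspect ratio and truncation level.

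## 3 A model with general directions and its uniform law

### 3.1 The model

Fix $q>1$ and $\eta\in(0,1)$. Let $\mathbb P(U>t)=t^{-q}$ for $t\ge1$, and put $\mu=\mathbb EU=q/(q-1)$. Let $z\in\mathbb R^P$ be independent of $U$, with $\|z\|^2=P$ and $\Sigma=\mathbb Ezz^\top\succ0$. For a teacher $\theta_\star$, write

$$
s=z^\top\theta_\star,\qquad w=\Sigma^{-1/2}z,\qquad r=\|w\|^2/P .
$$

Fix a truncation level $\tau\ge1$. Each of $D$ independent examples is, independently of $(U,z)$,

- clean with probability $1-\epsilon$, in which case $(X,Y)=(\sqrt U z,\ \sqrt U s)$;
- poisoned with probability $\epsilon$, in which case $(X,Y)=(z,\ s+\eta\tau\operatorname{sgn}s)$, with $\operatorname{sgn}0=1$.

As in [1], $XX^\top$ is shrunk to operator norm at most $P\tau$, and $XY$ to norm at most $\sqrt P\tau$. The results are $a\,zz^\top$ and $\beta z$. If $[\,\cdot\,]_\tau$ denotes clipping to $[-\tau,\tau]$, then

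$$
(a,\beta)=(U\wedge\tau,\ [Us]_\tau)\ \text{ (clean)},\qquad (a,\beta)=(1,\ [s+\eta\tau\operatorname{sgn}s]_\tau)\ \text{ (poisoned)}.
$$

The ridgeless estimator and the observable are

$$
\widehat\theta_{\epsilon,\tau}=\Big(\sum_i a_iz_iz_i^\top\Big)^{\dagger}\sum_i\beta_iz_i,\qquad
\Delta^{(P)}=\mathcal R(\widehat\theta_{\epsilon,\tau})-\mathcal R(\widehat\theta_{0,\infty}).
$$

Here $\mathcal R(\theta)=\mu\|\Sigma^{1/2}(\theta-\theta_\star)\|^2$ is the clean risk. The clean, untruncated baseline uses the same directions $z_i$.

### 3.2 Designs

**Regular designs.** Fix $K\ge1$, and let $\Omega_n=\{\sum_{i\le n}w_iw_i^\top\succeq(D/K)I\}$. A design with $D\ge P$ is *regular* if

- **(a)** $K^{-1}\le r\le K$ almost surely;
- **(b)** $\mathbb E|s|^{2q+3}\le K$ and $\mathbb Es^2-\mathbb E|s|^{q+1}\ge1/K$;
- **(c)** $\mathbb P(\Omega_{D-2}^c)\le K/D^2$.

For these designs set $\Delta=\mathbb E[\Delta^{(P)}\mathbf 1_{\Omega_D}]$. The indicator removes nearly singular samples, which have probability $O(D^{-2})$.

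**Block designs.** Fix $\vartheta\in\mathbb R^k$ and a finitely supported random vector $\zeta\in\mathbb R^k$. Assume that $\|\zeta\|^2=k$, that $\mathbb E\zeta\zeta^\top=I$, and that $s=\zeta^\top\vartheta$ satisfies (b). Split the coordinates into $P/k$ blocks. Let $z$ equal $\sqrt{P/k}\,\zeta$ on a uniformly chosen block and zero elsewhere, and let $\theta_\star=\sqrt{k/P}\,(\vartheta,\dots,\vartheta)$. Any $\phi\le K$ is allowed, and we set $\Delta=\mathbb E\Delta^{(P)}$.

The coordinate model of [1] is the block design with $k=1$, $\zeta=1$ and $\vartheta\in(0,1)$. Condition (b) generalizes this restriction on the teacher.

**Proposition (Examples).** *For large $D$, each of the following satisfies (a) and (c), with $K$ independent of $P$ and $D$.*

1. ***Dense, with any covariance.*** *Here $\Sigma=O\Lambda O^\top$ is any positive definite matrix of trace $P$, $z=O\Lambda^{1/2}\xi$ with $\xi$ uniform on $\{\pm1\}^P$, and $\phi$ is at most a fixed number below $1$.*
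2. ***Overlapping sparse.*** *Here $z$ has entries $\pm\sqrt{P/k}$ with independent signs on a uniform $k$-subset, $1\le k\le P$, and $D\ge C(P+(P/k)\log P)$. For $k\ge\log P$ this allows a fixed aspect ratio.*
3. ***Arbitrary directions.*** *Here $z$ has any law with $r$ bounded above and below, and $D\ge CP\log(2P)$.*

*Condition (b) holds in case 1 if $\theta_\star^\top\Sigma\theta_\star=c_\star^2$, and in case 2 if $\theta_\star=c_\star\mathbf 1/\sqrt P$, for any fixed, sufficiently small $c_\star>0$.*

The proof is in Appendix D. Constants $c,C$ and the symbols $\asymp,\lesssim$ depend only on $q,\eta,K$ and, for block designs, on $(k,\zeta,\vartheta)$.

### 3.3 The uniform law

Let $\nu(dt)=qt^{-q-1}dt$ on $(0,\infty)$, and let $h(t,s)=[ts]_1-(t\wedge1)s$. Define two vectors and a function by

$$
\mathbf A=\frac{\mathbb E[s(1-|s|^{q-1})w]}{q-1},\qquad
\mathbf B=\eta\,\mathbb E[\operatorname{sgn}(s)w],\qquad
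\mathcal V(x)=\mathbb E\int\frac{r\,h(t,s)^2}{(\mu+xr(t\wedge1))^2}\,\nu(dt).
$$

**Result 1 (Uniform law).** *There are $\epsilon_0>0$ and $D_0$ such that the following hold for all regular and block designs with $D\ge D_0$.*

*(i) For all $0\le\epsilon\le\epsilon_0$ and all $\tau\ge1$,*

$$
\Delta\asymp\Psi:=\underbrace{\frac{\tau^{2-2q}}{(1+\phi\tau)^2}+\epsilon^2\tau^2}_{\Psi_b}\;+\;\underbrace{\frac{\phi\,\tau^{2-q}}{(1+\phi\tau)^2}+\phi\,\epsilon\tau^2}_{\Psi_v}.\tag{2}
$$

*(ii) As $\epsilon\to0$, $\phi\to0$ and $\tau\to\infty$, at any relative rates and uniformly over designs,*

$$
\Delta\sim\mathcal F:=\frac1\mu\Big\|\frac{\tau^{1-q}}{1+\phi\tau}\mathbf A+\epsilon\tau\mathbf B\Big\|^2+\mu\,\phi\,\tau^{2-q}\,\mathcal V(\phi\tau)+\frac{\eta^2}{\mu}\,\phi\,\epsilon\tau^2.\tag{3}
$$

The proof is in Appendix A. The two parts of (2) are a squared bias and a variance.

- **Ample-data limit.** Sending $\phi\to0$ first leaves only the bias. Then (3) reduces to the ample-data formula of [1].
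- **High-dimensional limit.** At fixed $\phi$ the variance dominates and $\phi\tau\gg1$. A clipped example outweighs all other data in its direction, so its effect saturates and contributes $\tau^{-q}/\phi$.
- **Between the limits.** The variance can dominate while $\phi\tau\ll1$. Clipped examples then contribute $\phi\tau^{2-q}$, a term that appears in neither limit. For $q<2$ it *increases* with $\tau$.

The constants do not depend on $P$. By bounded convergence, Result 1 therefore also holds for the $P\to\infty$ limit studied in [1].

## 4 Optimal truncation and the three scaling regimes

Let $\Delta_*=\inf_{\tau\ge1}\Delta$, and define

$$
\sigma=\begin{cases}q,&q\ge2,\\ 1+4(q-1)/q^2,&1<q<2,\end{cases}
\qquad v_0=\mathcal V(0),\qquad v_\infty=\mathbb E\int\frac{h^2}{r(t\wedge1)^2}\,d\nu .
$$

**Result 2 (Phase diagram).** *In the setting of Result 1, let $0<\epsilon\le\epsilon_0$.*

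*(i) In regime $j$ of the table, $\Delta_*\asymp E_j$, and this order is attained at $\tau=\tau_j$.*

| Regime $j$ | Range | $E_j$ | $\tau_j$ |
|---|---|---|---|
| 1: ample data | $\epsilon\ge\phi$ | $\epsilon^{2-2/q}$ | $\epsilon^{-1/q}$ |
| 2: intermediate, $q\ge2$ | $\phi^\sigma\le\epsilon\le\phi$ | $\phi\,\epsilon^{1-2/q}$ | $\epsilon^{-1/q}$ |
| 2: intermediate, $q<2$ | $\phi^\sigma\le\epsilon\le\phi$ | $\phi^{2-2/q}$ | $\phi^{-1/q}$ |
| 3: high-dimensional | $\epsilon\le\phi^\sigma$ | $\epsilon^{\frac q{q+2}}\phi^{\frac{q-2}{q+2}}$ | $(\epsilon\phi^2)^{-\frac1{q+2}}$ |

*(ii) Let $\epsilon,\phi\to0$ with $\epsilon\gg\phi$, with $\phi^\sigma\ll\epsilon\ll\phi$, or with $\epsilon\ll\phi^\sigma$. Then $\Delta_*\sim\Gamma_jE_j$ for $j=1,2,3$ respectively, where*

$$
\Gamma_1=\min_{t>0}\frac{\|t^{1-q}\mathbf A+t\mathbf B\|^2}{\mu},\qquad
\Gamma_3=\min_{t>0}\Big(\mu v_\infty t^{-q}+\frac{\eta^2t^2}{\mu}\Big),
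$$

$$
\Gamma_2=\begin{cases}
\min_{t>0}\big(\mu v_0t^{2-q}+\eta^2t^2/\mu\big),&q>2,\\
\mu v_0,&q=2,\\
\min_{t>0}\big(\|\mathbf A\|^2t^{2-2q}/\mu+\mu v_0t^{2-q}\big),&q<2.
\end{cases}
$$

*(iii) Let $1<q<2$ and $\epsilon=\omega\phi^\sigma$, with $\omega>0$ fixed and $\phi\to0$. Then*

$$
\Delta_*\sim\phi^{2-2/q}\min\{\Gamma_2,\ \Gamma_3\,\omega^{q/(q+2)}\}.
$$

*Suppose that $\Gamma_2,\Gamma_3$ do not vary with $\phi$, as in any block design, and put $\omega_c=(\Gamma_2/\Gamma_3)^{(q+2)/q}$. Every asymptotically optimal $\tau$ has order $\phi^{-1/q}$ if $\omega>\omega_c$, and order $\phi^{-(3q-2)/q^2}$ if $\omega<\omega_c$.*

The proof is in Appendix B. As an example, take $q=3/2$. As $\epsilon$ decreases, the exponent takes the values $2/3$, $0$ and $3/7$ in turn. Lowering the poison rate from $\phi$ to $\phi^{17/9}$ improves the optimized risk by only a constant factor. The optimal truncation then jumps from order $\phi^{-2/3}$ to order $\phi^{-10/9}$. In particular, the exponent need not lie between the two values in (1).

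## 5 The deterministic equivalent for dense covariances

Call a sequence of regular designs *dense* if

$$
\sup_{\|u\|=1}\mathbb E(u^\top w)^4\le K,\qquad \sup_{\|M\|\le1}\mathbb E|w^\top Mw-\operatorname{tr}M|=o(P).\tag{4}
$$

Case 1 of the Proposition is dense for every $\Sigma$. Let $\delta=\beta-as$ be the residual of an example at the teacher. For $\phi\in(0,1)$, define $\kappa>0$ and, for $j=1,2$, the quantities $m_j,b_j$ by

$$
\mathbb E\frac{a\kappa}{1+a\kappa}=\phi,\qquad m_j=\mathbb E\frac{a}{(1+a\kappa)^j},\qquad b_j=\mathbb E\frac{\delta\,w}{(1+a\kappa)^j}.
$$

**Result 3 (Dense deterministic equivalent).** *Fix $\epsilon\in[0,1)$ and $\tau\ge1$. For dense designs with $P\to\infty$ and $P/D\to\phi\in(0,1)$, we have $\Delta^{(P)}-\mathcal E\to0$ in probability, where*

$$
\mathcal E=\frac{\mu\kappa}{m_2}\,\mathbb E\frac{\delta^2}{(1+a\kappa)^2}+\mu\,\frac{2\langle b_1,b_2\rangle-\|b_1\|^2}{m_1m_2}.\tag{5}
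$$

*Let $\kappa_\circ,m_\circ$ be the values of $\kappa,m_2$ with $a$ replaced by $U$, and let $H=\mathbb E\int h^2(t\wedge1)^{-2}d\nu$. At fixed $\phi$, as $\epsilon\to0$ and $\tau\to\infty$,*

$$
\mathcal E\sim\frac{\mu}{m_\circ}\Big[\frac{H}{\kappa_\circ}\,\tau^{-q}+\frac{\eta^2\kappa_\circ}{(1+\kappa_\circ)^2}\,\epsilon\tau^2\Big].\tag{6}
$$

The proof is in Appendix C. In [1], the term $\epsilon\tau^2$ arises because few coordinates are hit by poison. By (6), it persists even when every poisoned example touches every coordinate.

## 6 Conclusion and limitations

The two exponents of [1] are the outer regimes of a three-regime phase diagram, and that diagram is shared by coordinate, block, sparse and dense designs.

Like the main theorem of [1], our results concern the ridgeless estimator, noiseless clean labels and a label-shift attack. They make no claim about language models. Results 1 and 2 concern expectations, which at small $P$ can be driven by rare samples. We do not treat dense designs with $\phi\ge1$, or overlapping supports of bounded size at fixed $\phi$ as $P\to\infty$.

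Some restriction on the design is necessary. Suppose that $k=2$ and $\zeta$ is uniform on a circle. A block holding exactly one poisoned and one unclipped clean example, at angle $\psi$, has error proportional to $1/|\sin\psi|$. The expected risk is then infinite.

## References

[1] I. Halder, R. Dey, C. Pehlevan. A solvable theory of pre-training data poisoning: regime-dependent scaling exponents. arXiv:2609.32288, 2026.

[2] D. Flynn, D. Granziol. A linear approach to data poisoning. arXiv:2505.15175, 2025.

[3] J. Fan, W. Wang, Z. Zhu. A shrinkage principle for heavy-tailed data. *Ann. Statist.* 49, 2021.

[4] N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields* 170, 2018.

[5] U. Adomaityte, L. Defilippis, B. Loureiro, G. Sicuro. High-dimensional robust regression under heavy-tailed data: asymptotics and universality. arXiv:2309.16476, 2023.

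[6] N. El Karoui, D. Bean, P. Bickel, C. Lim, B. Yu. On robust regression with high-dimensional predictors. *PNAS* 110, 2013.

[7] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50, 2022.

[8] V. Marchenko, L. Pastur. Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* 1, 1967.

[9] Z. Bai, W. Zhou. Large sample covariance matrices without independence structures in columns. *Statist. Sinica* 18, 2008.

[10] A. Ben-Tal, M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139, 1990.

[11] M. Rudelson, R. Vershynin. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.* 62, 2009.

[12] J. Tropp. Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. *Commun. Amer. Math. Soc.* 6, 2026. Numbering as in arXiv:2501.16578.

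[13] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

## Appendix A. Proof of Result 1

Sections A.1–A.4 treat regular designs, so $\phi\le1$ there. Since $\mathbb Eww^\top=I$, Bessel's inequality gives $\|\mathbb E[f(w)w]\|^2\le\mathbb Ef(w)^2$ for every scalar function $f$.

### A.1 The residual of one example

Put $\bar s=\max(1,|s|)$. Let $\delta_{\rm c}(s)$ and $\delta_{\rm p}(s)$ be the means of $\delta=\beta-as$ given $s$, for a clean and a poisoned example. Define

$$
V_0=\mathbb E\frac{\phi r\,\delta^2}{(\mu+a\phi r)^2},\qquad
b_0=\mathbb E\Big[\Big(\frac{(1-\epsilon)\delta_{\rm c}}{1+\phi\tau}+\epsilon\delta_{\rm p}\Big)w\Big],\qquad
b_*=\frac{\tau^{1-q}\mathbf A}{1+\phi\tau}+\epsilon\tau\mathbf B .
$$

**Lemma 1 (Scalar estimates).**

*(i) If $f\ge0$ and $af(a)$ is nondecreasing in $a$, then*

$$
\mathbb E\big[|\delta|f(a)\mid w\big]\le\bar s^{\,q+1}\big(\epsilon\tau f(1)+\tau^{1-q}f(\tau)\big).\tag{7}
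$$

*(ii) We have $\|b_*\|^2\asymp\Psi_b$ and $\mathcal V(x)\asymp(1+x)^{-2}$, and hence $\mathcal F\asymp\Psi$. Uniformly over designs, $\mathcal V(x)\to v_0$ as $x\to0$, and $x^2\mathcal V(x)\to v_\infty$ as $x\to\infty$.*

*(iii) Always $V_0\lesssim\Psi_v$. As $\epsilon\to0$ and $\tau\to\infty$, uniformly in $\phi$, we have $\|b_0-b_*\|^2=o(\Psi_b)$ and*

$$
V_0\sim\phi\tau^{2-q}\mathcal V(\phi\tau)+\eta^2\phi\epsilon\tau^2\,\mathbb E\frac r{(\mu+\phi r)^2}\asymp\Psi_v .
$$

*Proof.* (i) A poisoned example has $\delta=\operatorname{sgn}(s)\min(\eta\tau,\tau-|s|)$, so $|\delta|\le\tau\bar s$. A clean one has $\delta=\tau h(U/\tau,s)$. Considering $|s|\le1$ and $|s|>1$ separately gives

$$
|h(t,s)|\le\bar s\,(t\wedge1)\,\mathbf 1\{t>1/\bar s\}.\tag{8}
$$

Thus a clean example has $|\delta|\le\bar s\,a\,\mathbf 1\{U>\tau/\bar s\}$. This event has probability at most $\bar s^q\tau^{-q}$, and $af(a)\le\tau f(\tau)$. This proves (7).

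(ii) Put $v=\Sigma^{1/2}\theta_\star$, so that $s=v^\top w$ and $\|v\|\asymp1$. By (b) and Hölder's inequality, $\langle\mathbf A,v\rangle\ge c$ and $\langle\mathbf B,v\rangle=\eta\mathbb E|s|\ge c$. By Bessel's inequality, $\|\mathbf A\|,\|\mathbf B\|\le C$. Hence $\|x\mathbf A+y\mathbf B\|\asymp x+y$ for $x,y\ge0$, and so $\|b_*\|^2\asymp\Psi_b$.

Let $M(x)=\mathbb E(U\wedge x)$. Then $M(x)\ge\mu-x^{1-q}/(q-1)$, with equality for $x\ge1$. Since $\delta_{\rm c}=s\,(M(\tau/|s|)-M(\tau))$,

$$
s\,\delta_{\rm c}(s)\ge\tau^{1-q}\,\frac{s^2-|s|^{q+1}}{q-1},\qquad\text{with equality if }|s|\le\tau.\tag{9}
$$

The law of $U/\tau$ is $\tau^{-q}\nu$ restricted to $t\ge1/\tau$. Applying (9) for each $s$ with $\tau\ge\bar s$ therefore gives $\mathbb E\int sh\,d\nu=\langle\mathbf A,v\rangle\ge c$. By (8) and Cauchy–Schwarz,

$$
c^2\le\mathbb E\bar s^{\,q+2}\cdot\mathbb E\int h^2d\nu .
$$

This gives the lower bound on $\mathcal V$, and (8) gives the upper bound. The two limits follow from $(1+Kx)^{-2}\le\mathcal V(x)/v_0\le1$ and $0\le v_\infty-x^2\mathcal V(x)\le C\,\mathbb E\bar s^{\,q+3}/x$.

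(iii) The bound $V_0\lesssim\Psi_v$ follows from (8) and $|\delta|\le\tau\bar s$. On $\{|s|\le(1-\eta)\tau\}$ we have exactly

$$
\delta_{\rm p}=\eta\tau\operatorname{sgn}s,\qquad \delta_{\rm c}=\tau^{1-q}\,\frac{s(1-|s|^{q-1})}{q-1},
$$

and $h(t,s)$ vanishes for $t<1/\tau$. So the claimed formulas are exact on this event, apart from the factor $1-\epsilon$. By the bounds in (i), the complement contributes a relative error at most $C\,\mathbb E[\bar s^{\,2q+2};|s|>(1-\eta)\tau]\le C/\tau$ to $V_0$ and to $\|b_0-b_*\|^2/\Psi_b$. ∎

### A.2 Leverage of a fresh example

Let $S_n=\sum_{i\le n}a_iw_iw_i^\top$, and take $n\in\{D-2,D-1\}$. On $\Omega_n$ put $R=DS_n^{-1}$. Since $a_i\ge1$, we have $\|R\|\le K$. Expectations involving $R$ always include the factor $\mathbf 1_{\Omega_n}$.

For a fresh independent example $(a,\delta,w)$, put

$$
\ell=\frac{w^\top Rw}{D},\qquad\chi=\frac{\|Rw\|^2}{D},\qquad d=1+a\ell,\qquad\alpha=\frac ad .
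$$

Attach a Pareto variable $U_i$ to the poisoned examples too, so that $a_i\le U_i$ for all $i$. For a unit vector $u$, let $T(u)=D^{-1}\sum_{i\le n}U_i(u^\top w_i)^2$. Set $Z=1+K^2+KT(w/\|w\|)$, and fix $p\in(1,\min(q,2))$.

**Lemma 2 (Leverage bounds).**

*(i) For each fixed unit vector $u$, we have $\mathbb ET(u)^p\le C$, and $u^\top Ru\ge1/T(u)$ on $\Omega_n$. Hence $\mathbb E[Z^p\mid w]\le C$. On $\Omega_n$, for all $t\ge0$,*

$$
\frac\phi Z\le\ell\le K^2\phi,\qquad \frac{\phi}{Z^2}\le\chi\le K\ell,\qquad
\frac1{1+t\ell}\le\frac Z{1+t\phi},\qquad\frac{\ell}{(1+t\ell)^2}\le\frac{Z\phi}{(1+t\phi)^2}.\tag{10}
$$

*(ii) As $\epsilon,\phi\to0$ and $\tau\to\infty$, we have $\sup_{\|u\|=1}\mathbb E\|\mu Ru-u\|^2\to0$.*

*Proof.* (i) Since $(u^\top w)^4\le KP(u^\top w)^2$, the variable $D^{-1}\sum_{i\le n}(u^\top w_i)^2$ has second moment at most $1+K\phi$. Minkowski's inequality, conditionally on the $w_i$, then bounds $\mathbb ET^p$. Cauchy–Schwarz gives $u^\top Ru\ge D/(u^\top S_nu)\ge1/T(u)$.

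With $u=w/\|w\|$ we have $\ell=\phi r\,u^\top Ru$ and $\chi=\phi r\|Ru\|^2$. This gives the first two bounds in (10). The last two hold for any $\ell$ with $Z^{-1}\le\ell/\phi\le Z$, as one sees by treating $\ell\ge\phi$ and $\ell<\phi$ separately.

(ii) Fix $L\in[1,\tau]$. Write $S_n=S'+S''$, where $S'$ has weights $a_i\wedge L$. Then

$$
u-\mu Ru=R\,(S'u/D-\mu u)+S_n^{-1}S''u .
$$

By independence,

$$
\mathbb E\|S'u/D-\mu u\|^2\le L^2K\phi+\big(\tfrac nD\mathbb E(a\wedge L)-\mu\big)^2 .
$$

Since $0\preceq S''\preceq S_n$,

$$
\|S_n^{-1}S''u\|^2\le\frac KD\,u^\top S''S_n^{-1}S''u\le\frac KD\,u^\top S''u .
$$

The last expression has mean at most $K\mathbb E(U-L)_+$. Take the stated limit, which forces $D\to\infty$, and then let $L\to\infty$. ∎

### A.3 Leaving out two examples

Take $n=D-2$, and use subscripts $1,2$ for the two omitted examples. Put

$$
x=\frac{w_1^\top Rw_2}D,\qquad y=\frac{w_1^\top R^2w_2}D,\qquad\rho=\sqrt{\alpha_1\alpha_2}\,|x|,\qquad J=D\,\langle S_D^{-1}w_1,S_D^{-1}w_2\rangle .
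$$

We have $\rho<1$, because $x^2\le\ell_1\ell_2$ and $\alpha_i\ell_i<1$. The next bound stays valid as $\rho\to1$, which happens when two heavy examples are nearly parallel.

**Lemma 3 (Pair interaction).** *On $\Omega_{D-2}$,*

$$
\Big|J-\frac{y-x(\alpha_1\chi_1+\alpha_2\chi_2)}{d_1d_2}\Big|\le C\rho\,\frac{\sqrt{a_1a_2}}{d_1d_2}\,(x^2+y^2).
$$

*Proof.* Multiplying by $S_D$ verifies the identity

$$
S_D^{-1}w_1=\frac{R(w_1-\alpha_2xw_2)}{D\,d_1(1-\rho^2)} .
$$

Together with its counterpart for $w_2$, it gives

$$
J=\frac{(1+\rho^2)y-x(\alpha_1\chi_1+\alpha_2\chi_2)}{d_1d_2(1-\rho^2)^2}.
$$

We claim that the difference in the lemma is at most $C\rho^2(|x|+|y|)/(d_1d_2)$. This suffices, because $\rho\le\sqrt{a_1a_2}\,|x|$.

Note that $\alpha_i\chi_i\le K$. If $\rho^2\le1/2$, the claim follows from the formula for $J$. If $\rho^2>1/2$, the subtracted term satisfies the bound by itself. For $J$ we use $\|S_D^{-1}\|\le K/D$ and $w_i^\top S_D^{-1}w_i\le1/a_i$ to obtain

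$$
|J|\le K\sqrt{(w_1^\top S_D^{-1}w_1)(w_2^\top S_D^{-1}w_2)}\le\frac K{\sqrt{a_1a_2}}.\tag{11}
$$

In this case we bound $J$ directly by the right side of the lemma: since $\rho^2>1/2$,

$$
\frac K{\sqrt{a_1a_2}}\le\frac{3K\rho^3}{\sqrt{a_1a_2}}=3K\rho\,\frac{\sqrt{a_1a_2}}{d_1d_2}\,x^2 .
$$

The claim is therefore needed only for the subtracted term when $\rho^2>1/2$, and the lemma follows in both cases. ∎

Let $\mathbb E_\circ$ average over a fresh example only. Define

$$
V=\mathbb E\frac{\delta^2\chi}{d^2},\qquad
b=\mathbb E_\circ\frac{\delta w}{d},\qquad
\tilde b=\mathbb E_\circ\frac{\alpha\chi\,\delta w}{d},\qquad
W=\frac{D-1}D\,\mathbb E\big[\|Rb\|^2-2\langle\tilde b,Rb\rangle\big].
$$

Here $V$ uses $n=D-1$, and the other three use $n=D-2$.

**Lemma 4 (Risk expansion).** *For all $\epsilon\in[0,1)$ and $\tau\ge1$,*

$$
\Big|\frac\Delta\mu-V-W\Big|\le C\,\Xi+CD^{-c}\Psi,\qquad
\Xi:=D\,\mathbb E\Big[\rho\,|\delta_1\delta_2|\frac{\sqrt{a_1a_2}}{d_1d_2}(x^2+y^2)\Big].
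$$

*Proof.* On $\Omega_D$ the baseline equals $\theta_\star$. Hence $\Delta^{(P)}=\mu\|e\|^2$, where $e=S_D^{-1}\sum_i\delta_iw_i$. By exchangeability,

$$
\Delta/\mu=D\,\mathbb E\big[\delta_D^2\|S_D^{-1}w_D\|^2\mathbf 1_{\Omega_D}\big]+(D-1)\,\mathbb E\big[\delta_1\delta_2J\,\mathbf 1_{\Omega_D}\big].
$$

The events $\Omega_n$ increase with $n$. By the Sherman–Morrison formula, the first term restricted to $\Omega_{D-1}$ equals $V$. By Lemma 3, the second term restricted to $\Omega_{D-2}$ equals $W+O(\Xi)$. Two exceptional events remain.

*The first term on $\Omega_D\setminus\Omega_{D-1}$.* Let $(a,\delta,w)$ be the last example. Put $S^\circ=S_{D-1}+ww^\top\succeq(D/K)I$ and $\ell^\circ=w^\top(S^\circ)^{-1}w\le1$. As in Lemma 2, $\phi/Z\le\ell^\circ\le K^2\phi$. Also $1+(a-1)\ell^\circ\ge(1+a\ell^\circ)/2$. Therefore

$$
D\|S_D^{-1}w\|^2\le\frac{K\ell^\circ}{(1+(a-1)\ell^\circ)^2}\le\frac{4KZ\phi}{(1+a\phi)^2}.
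$$

Hölder's inequality, conditionally on the last example, bounds this contribution by $C\,\mathbb P(\Omega_{D-1}^c)^{1-1/p}\,V_0\le CD^{-c}\Psi$.

*The second term on $\Omega_D\setminus\Omega_{D-2}$.* The first inequality in (11) still holds, and

$$
w_i^\top S_D^{-1}w_i\le\min(1/a_i,K^2\phi)\le C\phi/(1+a_i\phi).
$$

The event $\Omega_{D-2}$ is independent of the two omitted examples. By (c) and (7), the contribution is at most

$$
\frac CD\Big(\epsilon^2\tau^2+\frac{\tau^{2-2q}}{1+\phi\tau}\Big)\le\frac CD\Psi .
$$

The last step uses $\tau^{-q}(1+\phi\tau)\le\tau^{-q}+\phi$. ∎

### A.4 Regular designs

**Step 1: negligible terms.** Let $\epsilon\to0$ and $\tau,D\to\infty$, with $\phi\le1$ arbitrary. Put

$$
\Theta=\phi\epsilon^2\tau^2+\frac{\phi\,\tau^{3-2q}}{(1+\phi\tau)^2}\le(\epsilon+\tau^{1-q})\Psi_v=o(\Psi).
$$

We show that $\Xi$, $\mathbb E\|\tilde b\|^2$ and $\mathbb E\|b-b_0\|^2$ are all $O(\Theta)$.

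Let $F(w)=\mathbb E[|\delta|\sqrt a/d\mid w,R]$. Averaging over $w_2$ alone gives $\mathbb E_{w_2}(x^2+y^2)\le C\ell_1/D$. Now use $\rho\le1$, the inequality $2F(w_1)F(w_2)\le F(w_1)^2+F(w_2)^2$, and then (7) and (10):

$$
\Xi\le C\,\mathbb E[F^2\ell]\le C\,\mathbb E\Big[\bar s^{\,2q+2}\Big(\epsilon^2\tau^2\ell+\frac{\tau^{3-2q}\ell}{(1+\tau\ell)^2}\Big)\Big]\le C\Theta .
$$

Next, $\alpha\chi\le C\min(1,a\phi)$ and $(1+\tau\ell)^{-2}\le Z/(1+\phi\tau)$. Bessel's inequality and (7) give

$$
\mathbb E\|\tilde b\|^2\le C\Big(\phi^2\epsilon^2\tau^2+\min(1,\phi\tau)^2\frac{\tau^{2-2q}}{1+\phi\tau}\Big)\le C\Theta .
$$

The same bound holds for $\mathbb E\|b-b_0\|^2$, by three cases.

- For poisoned examples, $|1/d-1|\le C\phi$.
- For clean examples with $\phi\tau\le1$, we have $|1/d-1/(1+\phi\tau)|\le C\phi\tau$.
- If $\phi\tau>1$, the clean parts of $b$ and $b_0$ each have mean square at most $C\tau^{2-2q}/(1+\phi\tau)$.

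Lemmas 1 and 4 now give, uniformly,

$$
\Delta/\mu=V+\mathbb E\|Rb_*\|^2+o(\Psi).\tag{12}
$$

**Step 2: part (i) for large $\tau$.** By (10), $\chi/d^2\le KZ\phi/(1+a\phi)^2$, so $V\le CV_0$. Given the fresh example, with probability at least $1/2$ both $\Omega_{D-1}$ and $Z\le C$ hold. On that event $\chi/d^2\ge c\phi/(1+a\phi)^2$. Hence $V\asymp V_0\asymp\Psi_v$.

Similarly, $1/T(u)\le\|Ru\|\le K$ gives $\mathbb E\|Rb_*\|^2\asymp\|b_*\|^2\asymp\Psi_b$. So (12) proves (2) for $\epsilon\le\epsilon_0$, $D\ge D_0$ and $\tau$ above some constant $\bar\tau$.

**Step 3: part (i) for $1\le\tau\le\bar\tau$.** Here $\Psi\asymp1$. Weighted least squares is an orthogonal projection, so on $\Omega_D$

$$
\|\Sigma^{1/2}\widehat\theta\|^2\le\frac KD\sum_i\frac{\beta_i^2}{a_i}\le K\tau^2,\qquad\text{and hence}\qquad\|e\|\le C\tau .\tag{13}
$$

This is the upper bound.

For the lower bound, (9) and (b) give $\mathbb E[\delta s]\ge c$ after decreasing $\epsilon_0$. With $v=\Sigma^{1/2}\theta_\star$ we have $\langle S_Dv,e\rangle=\sum_i\delta_is_i$. For large $D$, therefore,

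$$
\mathbb E[\langle S_Dv,e\rangle\mathbf 1_{\Omega_D}]\ge D\big(\mathbb E[\delta s]-\mathbb E|\delta s|\,\mathbb P(\Omega_{D-1}^c)\big)\ge cD .
$$

Also $\mathbb E\|S_Dv\|^2\le\tau^2(D^2+DKP)\|v\|^2\le CD^2$. Cauchy–Schwarz gives $\Delta\ge c$.

**Step 4: part (ii).** Let $\phi\to0$ as well. By Lemma 2(ii), $\mathbb E\|Rb_*\|^2\sim\|b_*\|^2/\mu^2$. With $u=w/\|w\|$, the ratio of the integrands of $V$ and $V_0$ is

$$
\frac{\|Ru\|^2(\mu+a\phi r)^2}{(1+a\phi r\,u^\top Ru)^2}\,\mathbf 1_{\Omega_{D-1}}.
$$

By Lemma 2(ii), this tends to $1$ in probability, uniformly in the fresh example. It is at most $CZ$, which is bounded in $L^p$, so $V\sim V_0$. Since $\mathbb Er=1$, equation (12) and Lemma 1 give (3). ∎

### A.5 Block designs

Here $\Sigma=I$. The estimator and the baseline have Gram matrices with the same kernel, and they make the same error on that kernel. Hence $\Delta^{(P)}=\mu\|S_D^\dagger\sum_i\delta_iw_i\|^2$.

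This expression splits over blocks, giving $\Delta=\mathbb E\Delta_N$ with $N\sim\mathrm{Bin}(D,k/P)$. Here $\Delta_N$ is the expected observable in the $k$-dimensional problem with $N$ examples and directions $\zeta$, and $\Delta_0=0$. The function $\mathcal V$ and the inner products of $\mathbf A,\mathbf B$ are the same in both problems. Below we display only the aspect-ratio argument of $\Psi$ and $\mathcal F$.

Work in the span of the observed $\zeta_i$. The error $e$ of the $k$-dimensional problem is the weighted least-squares solution of $\zeta_i^\top e=\delta_i/a_i$. Such a solution is a convex combination of the solutions of the nonsingular square subsystems; this is Jacobi's formula, a consequence of Cauchy–Binet (see [10]). Only finitely many subsystem matrices occur, so $\|e\|\le C\max_i|\delta_i|/a_i$. By (8), for $N\ge1$,

$$
\mathbb E[\|e\|^2\mid\zeta_1,\dots,\zeta_N]\le CN(\tau^{-q}+\epsilon\tau^2)\le CN^2\,\Psi(k/N).\tag{14}
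$$

By the matrix Chernoff bound in Appendix D, the $k$-dimensional design is regular for $N\ge N_0$, and $\mathbb P(\Omega_N^c)\le ke^{-cN}$. By (14), this exceptional event contributes at most $CN^2e^{-cN}\Psi(k/N)$. Together with Section A.4, this shows that

- $\Delta_N\lesssim\Psi(k/N)$ for all $N\ge1$;
- $\Delta_N\asymp\Psi(k/N)$ for $N\ge N_0$;
- $\Delta_N\sim\mathcal F(k/N)$ as $N,\tau\to\infty$ and $\epsilon\to0$.

It remains to average over $N$. Put $G=N/\mathbb EN$, where $\mathbb EN=k/\phi\ge1/K$. The ratio of $\Psi(k/N)$ and $\Psi(\phi)$, in either order, is at most $\max(G,1/G)^2$. On $\{N\ge1\}$, every fixed moment of $G$ and $1/G$ is bounded. This gives the upper bound in (2).

For large $D$, the event $\{N\ge N_0,\ c\le G\le C\}$ has probability at least $c$. To see this, use Chebyshev's inequality if $\mathbb EN$ is large, and the event $N=N_0$ otherwise. This gives the lower bound.

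Finally, if $\phi\to0$ then $G\to1$ in probability. Also $\mathcal F(\phi')/\mathcal F(\phi)\to1$ uniformly as $\phi'/\phi\to1$. The moment bounds give uniform integrability, and (3) follows. ∎

## Appendix B. Proof of Result 2

We may assume $\phi\le1$, since replacing $\phi\in[1,K]$ by $1$ changes only constants. By Result 1(i), part (i) amounts to minimizing $\Psi$.

**The case $\epsilon\ge\phi$.** Here $\phi\tau^{2-q}\le(\epsilon\tau)\tau^{1-q}$, so $\Psi\lesssim\tau^{2-2q}+\epsilon^2\tau^2$. The reverse bound is immediate for $\tau\le1/\phi$. For $\tau\ge1/\phi\ge\tau_1$, it holds because $\epsilon^2\tau^2$ dominates. Thus

$$
\Psi\asymp E_1(t^{2-2q}+t^2),\qquad t=\tau/\tau_1 .\tag{15}
$$

**The case $\epsilon\le\phi$.** For $\tau\ge1/\phi$ we have $\tau^{-q}\le\phi$, so

$$
\Psi\asymp\tau^{-q}/\phi+\phi\epsilon\tau^2=E_3(t^{-q}+t^2),\qquad t=\tau/\tau_3 .\tag{16}
$$

Note that $\tau_3\ge1/\phi$ exactly when $\epsilon\le\phi^q$. For $\tau\le1/\phi$, with $t=\tau/\tau_2$,

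$$
\Psi\asymp\tau^{2-2q}+\phi\tau^{2-q}+\phi\epsilon\tau^2=E_2\times
\begin{cases}(\epsilon/\phi)\,t^{2-2q}+t^{2-q}+t^2,&q\ge2,\\ t^{2-2q}+t^{2-q}+(\epsilon/\phi)\,t^2,&q<2.\end{cases}\tag{17}
$$

There are three subcases.

- *$q\ge2$ and $\epsilon\ge\phi^q$.* Then $\tau_2\le1/\phi$, so (17) has minimum of order $E_2$. For $\tau\ge1/\phi$ we have $\Psi\gtrsim E_2(\tau/\tau_2)^2\ge E_2$.
- *$q\ge2$ and $\epsilon\le\phi^q$.* Then (16) has minimum of order $E_3$. For $\tau\le1/\phi$ we have $\Psi\gtrsim\phi^{q-1}=E_3(\phi^q/\epsilon)^{q/(q+2)}\ge E_3$.
- *$q<2$.* Always $\tau_2\le1/\phi$, so (17) has minimum of order $E_2$. The expression (16) is at least $E_3$, and this order is attained when $\epsilon\le\phi^q$. Direct calculation gives
$$
E_3/E_2=(\epsilon/\phi^\sigma)^{q/(q+2)},\qquad\sigma-q=(q-1)(4/q^2-1)>0 .
$$
Hence the minimum has order $\min(E_2,E_3)$.

This proves (i).

For (ii), first exclude the case $j=2$, $q=2$. The bounds above show that every $\tau$ with $\Delta\le2\Delta_*$ has $t=\tau/\tau_j$ in a fixed compact subset of $(0,\infty)$. In particular $\tau\to\infty$, so Result 1(ii) applies. On such sets, $\phi\tau\to0$ for $j=1,2$, and $\phi\tau\to\infty$ for $j=3$. Substitute $\tau=t\tau_j$ into (3) and use Lemma 1(ii). Then $\mathcal F/E_j$ equals the function minimized in $\Gamma_j$, up to a uniform $o(1)$.

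If $j=2$ and $q=2$, the near-minimizers satisfy $\phi^{-1/2}\lesssim\tau\lesssim\epsilon^{-1/2}\ll1/\phi$. So (3) gives $\Delta\ge(1-o(1))\mu v_0\phi$. The choice $\tau=(\epsilon\phi)^{-1/4}$ attains this value.

For (iii), we have $E_3/E_2=\omega^{q/(q+2)}$. By (16) and (17), every near-minimizer satisfies $\tau\asymp\tau_2\ll1/\phi$ or $\tau\asymp\tau_3\gg1/\phi$. As in (ii), the minima over these two windows are asymptotic to $\Gamma_2E_2$ and $\Gamma_3E_3$, and the smaller one is the global minimum. Finally, $\sigma+2=(3q-2)(q+2)/q^2$, so $\tau_3\asymp\phi^{-(3q-2)/q^2}$. ∎

## Appendix C. Proof of Result 3

In Steps 1–3, constants may depend on $\tau$. Recall that $a\in[1,\tau]$ is independent of $w$, and that $|\delta|\le\tau\bar s$.

**Step 1: resolvents.** This is the standard Marchenko–Pastur argument. For $\varrho>0$, let $Q(\varrho)=(S_n/D+\varrho I)^{-1}$ and $\bar\kappa=\mathbb E\operatorname{tr}Q/D$. Let $Q'$ be the same matrix with one example $(a,w)$ omitted. Then

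$$
|\operatorname{tr}Q-\operatorname{tr}Q'|\le1/\varrho,\qquad\|\mathbb EQ-\mathbb EQ'\|\le\tau/(D\varrho^2).
$$

By the Efron–Stein inequality, $\operatorname{tr}Q/D-\bar\kappa\to0$ in probability. By (4), the same holds for $w^\top Q'w/D-\bar\kappa$. The Sherman–Morrison formula gives

$$
I=\varrho\,\mathbb EQ+\frac nD\,\mathbb E\frac{a\,ww^\top Q'}{1+a\,w^\top Q'w/D}.
$$

For unit vectors $u,u'$, the product $(u^\top w)(w^\top Q'u')$ is bounded in $L^2$ by (4). We may therefore replace the denominator by $1+a\bar\kappa$, which gives

$$
\Big\|\Big(\varrho+\mathbb E\frac a{1+a\bar\kappa}\Big)\mathbb EQ-I\Big\|\to0 .
$$

Taking traces shows that $\bar\kappa\to\kappa(\varrho)$, the unique root of $\varrho\kappa+\mathbb E\frac{a\kappa}{1+a\kappa}=\phi$. It follows that $\|\mathbb EQ-(\kappa(\varrho)/\phi)I\|\to0$. By the implicit function theorem, $\kappa(\varrho)$ is differentiable at $0$, with $\kappa(0)=\kappa=\phi/m_1$ and $\kappa'(0)=-\kappa/m_2$.

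On $\Omega_n$,

$$
\|Q(\varrho)-R\|\le K^2\varrho,\qquad\Big\|\frac{Q(\varrho)-Q(2\varrho)}\varrho-R^2\Big\|\le3K^3\varrho .
$$

Let $P\to\infty$ and then $\varrho\to0$, and use (4) once more. We obtain $\ell\to\kappa$ and $\chi\to\kappa/m_2$ in probability, together with

$$
\Big\|\mathbb ER-\frac I{m_1}\Big\|\to0,\qquad\Big\|\mathbb ER^2-\frac I{m_1m_2}\Big\|\to0 .
$$

**Step 2: the mean.** Apply Lemma 4. By (4), $x$ and $y$ have $L^4$ norms $O(D^{-1/2})$. Since $\rho\le\tau|x|$, Hölder's inequality gives

$$
\Xi\le CD\,\mathbb E\big[\bar s_1\bar s_2|x|(x^2+y^2)\big]=O(D^{-1/2}).
$$

By Step 1 and the uniform integrability of $\delta^2$,

$$
V=\frac\kappa{m_2}\,\mathbb E\frac{\delta^2}{(1+a\kappa)^2}+o(1).
$$

By Bessel's inequality, $b-b_1\to0$ and $\tilde b-(b_1-b_2)/m_2\to0$ in $L^2$. Therefore

$$
W=\frac{\|b_1\|^2-2\langle b_1-b_2,b_1\rangle}{m_1m_2}+o(1),
$$

and so $\Delta-\mathcal E\to0$.

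**Step 3: concentration.** Let $e_n=S_n^{-1}\sum_{i\le n}\delta_iw_i$ and $f_n=\|e_n\|^2\mathbf 1_{\Omega_n}$. As in (13), $f_n\le C$. Let $(a,\delta,w)$ be the last example, and put $\xi=\delta-a\,w^\top e_{D-1}$. On $\Omega_{D-1}$ we have $e_D-e_{D-1}=\xi Rw/(Dd)$, so

$$
f_D-f_{D-1}=\frac{2\xi\,e_{D-1}^\top Rw}{Dd}+\frac{\xi^2\chi}{Dd^2}.
$$

By (4), this has second moment $O(D^{-2})$. By (c), the event $\Omega_{D-1}^c$ also contributes $O(D^{-2})$. The Efron–Stein inequality gives

$$
\operatorname{Var}f_D\le D\,\mathbb E(f_D-f_{D-1})^2=O(1/D).
$$

Since $\Delta^{(P)}=\mu f_D$ on $\Omega_D$, the convergence in probability follows.

**Step 4: the expansion (6).** As $\epsilon\to0$ and $\tau\to\infty$, the law of $a$ tends to that of $U$. Hence $\kappa\to\kappa_\circ$ and $m_2\to m_\circ$. As in Lemma 1(iii), the poisoned part of $\mathbb E[\delta^2/(1+a\kappa)^2]$ is asymptotic to $\eta^2\epsilon\tau^2/(1+\kappa_\circ)^2$. By (8) and (b), the clean part is

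$$
(1-\epsilon)\,\tau^{-q}\,\mathbb E\int_{t\ge1/\tau}\frac{h^2\,d\nu}{(1/\tau+\kappa(t\wedge1))^2}\sim\frac{H}{\kappa_\circ^2}\,\tau^{-q}.
$$

By (7), $\|b_j\|=O(\epsilon\tau+\tau^{-q})$ at fixed $\phi$. The second term of (5) is therefore $o(\epsilon\tau^2+\tau^{-q})$. ∎

## Appendix D. Proof of the Proposition

Put $n=D-2$. In cases 1 and 2 we have $r=1$, and $s$ is a Rademacher sum of variance $c_\star^2$. Khintchine's inequality gives $\mathbb E|s|^m\le C_mc_\star^m$. Since $q+1>2$, this proves (b) for small $c_\star$.

**Case 1.** Here $w=O\xi$. By [11, Theorem 1.1], for $n\ge P$ an $n\times P$ matrix of independent signs satisfies

$$
\mathbb P\big(s_{\min}\le t(\sqrt n-\sqrt{P-1})\big)\le(Ct)^{n-P+1}+e^{-cn}.
$$

Taking $t=1/(2C)$ gives (c). Condition (4) holds because $\mathbb E(u^\top\xi)^4\le3$ for unit $u$, and $\operatorname{Var}(\xi^\top M\xi)\le2\|M\|_F^2\le2P$ when $\|M\|\le1$.

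**Case 2.** We use [12, Theorem 2.3], in the following form. Suppose that a symmetric Gaussian matrix $\mathsf X$ has mean $\mathbb Eww^\top$, and that $\operatorname{Var}\operatorname{tr}(M\mathsf X)\ge\mathbb E(w^\top Mw)^2$ for all symmetric $M$. Let $\mathsf Z$ be a sum of $n$ independent copies of $\mathsf X$, and let $\varsigma^2=\max_{\|u\|=1}\operatorname{Var}(u^\top\mathsf Zu)$. Then

$$
\mathbb P\Big(\lambda_{\min}\Big(\sum_{i\le n}w_iw_i^\top\Big)\le\mathbb E\lambda_{\min}(\mathsf Z)-t\Big)\le2Pe^{-t^2/(2\varsigma^2)}.
$$

In our design $w=z$, and two given coordinates both lie in the support with probability at most $(k/P)^2$. Hence

$$
\mathbb E(w^\top Mw)^2\le(\operatorname{tr}M)^2+2\|M\|_F^2+\frac Pk\sum_jM_{jj}^2 .
$$

We may therefore take $\mathsf X=(1+g_0)I+\mathsf G+\sqrt{P/k}\operatorname{diag}(g_1,\dots,g_P)$. Here the $g_j$ are independent standard normals, and $\mathsf G$ is an independent GOE matrix with off-diagonal variance $1$. For $C$ large,

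$$
\mathbb E\lambda_{\min}(\mathsf Z)\ge n-\sqrt n\Big(2\sqrt P+\sqrt{2(P/k)\log P}\Big)\ge\frac{3n}4,\qquad\varsigma^2\le\frac{4nP}k .
$$

Put $L=Dk/P\ge C(1+\log P)$. The smallest eigenvalue exceeds $n/2$ except with probability $2Pe^{-cL}$. Since $D\le LP$, this is $O(D^{-2})$.

**Case 3.** If $r\le K_0$, the matrix Chernoff bound [13, Theorem 1.1] gives

$$
\mathbb P\Big(\lambda_{\min}\Big(\sum_{i\le n}w_iw_i^\top\Big)\le\frac n2\Big)\le Pe^{-n/(8K_0P)}.
$$

This is $O(D^{-2})$ when $D\ge CP\log(2P)$. ∎
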